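\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}

\title{Exact Optimality Conditions and a Universal Hierarchy of Borel Duals for Multiobjective Fractional Bilevel Problems on Compact Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We prove necessary and sufficient optimality conditions and strong duality for optimistic multiobjective fractional bilevel problems on compact sets, with semicontinuous data and a bounded lower level objective. No constraint qualification is used. The dual problems form a hierarchy indexed by the countable ordinals. For jointly convex data, their certificates come from well-ordered countable sequences of Mond-Weir systems. The main theorem shows that the hierarchy is universal: on a Borel family of such problems, every dual with Borel constraints and multipliers in a Polish space that satisfies weak duality is dominated by one fixed level. This characterizes the families that have an exact Borel dual. Level $n_1+1$ suffices for a semialgebraic lower level with $n_1$ leader variables, whereas no countable level suffices for all smooth convex problems. Finally, the Pareto set of a single problem is described by a Borel multiplier rule when there are two objectives, but not always when there are three.
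\end{abstract}

\section{Introduction}

Bilevel programs model a leader who anticipates the optimal reaction of a follower (see \cite{Dempe}). One would like to have conditions that recognize their solutions, and a dual problem whose feasible points certify that the leader cannot do better. Both are hard to obtain, because feasibility in a bilevel program already includes a statement of global optimality.

Let $X\subseteq\R^{n_1}$ and $\Theta\subseteq\R^{n_2}$ be nonempty compact sets. Given real-valued functions on $X\times\Theta$, we consider the optimistic problem
\[
(\mathrm A):\quad
\begin{cases}
\R^n_+-\min\limits_{x\in X,\,y}\ \Phi(x,y)=\left(\frac{\mathcal F_1(x,y)}{\mathcal G_1(x,y)},\dots,\frac{\mathcal F_n(x,y)}{\mathcal G_n(x,y)}\right)\\
\text{s.t. }\ \mathcal H_j(x,y)\le 0,\ j=1,\dots,p,\qquad y\in\mathfrak B(x),
\end{cases}
\]
where $\mathfrak B(x)$ is the solution set of
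\[
(\mathrm A_x):\quad \min_{y\in\Theta}\ f(x,y)\quad\text{s.t. }\ \phi_s(x,y)\le0,\ s=1,\dots,q.
\]
We write lsc for lower semicontinuous. The first of the following assumptions is in force throughout the paper. The second is used only where it is stated.
\begin{itemize}
\item[$(H_1)$] The functions $\mathcal F_k,-\mathcal G_k,\mathcal H_j,\phi_s,f$ are lsc on $X\times\Theta$, with $\mathcal F_k\ge0$, $\mathcal G_k>0$ and $f$ bounded there.
\item[$(H_2)$] The sets $X,\Theta$ are convex, and $\mathcal F_k,-\mathcal G_k,\mathcal H_j,\phi_s,f$ are finite convex functions on $\R^{n_1}\times\R^{n_2}$.
\end{itemize}
Even under $(H_2)$, the feasible set of (A) need not be convex or closed.

The usual approach passes to a single-level problem by means of the value function \cite{YZ} or the max-min function $\Psi$ of Gadhi and Dempe \cite{GD}. Lara, Pandey and Singh \cite{LPS} used $\Psi$ to treat multiobjective fractional problems with discontinuous data. Their necessary conditions require an Abadie-type constraint qualification. Their sufficient conditions and Mond-Weir duality require generalized convexity, including that of $\Psi$. En-Naciri, Lafhim and Zemkoho \cite{ELZ} studied Lagrange and Fenchel-Lagrange duals of bilevel programs, mainly under partial calmness or Slater-type conditions. Assumptions of this kind can fail even for smooth convex data.

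In convex programming, facial reduction \cite{BW} removes the need for constraint qualifications, and there are exact duals such as that of Ramana \cite{Ramana}. Does bilevel programming have such a theory, and which classes of bilevel problems have an exact dual? The difficulties found in \cite{BBST,BLPV} do not settle these questions. For instance, Bolte, Le, Pauwels and Vaiter \cite{BLPV} showed that smooth bilevel programming is as hard as lsc minimization, but lsc minimization on a compact set lies at the first level of the hierarchy constructed below.

The second question needs a notion of dual problem, since otherwise ``maximize $v$ subject to $v$ being a lower bound'' would be an answer. We only ask that the multipliers range over a Polish space and that the constraints be Borel in the data, the multipliers and the dual value. Under $(H_1)$, we obtain the following answers.
\begin{itemize}
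\item[$(i)$] Weak Pareto and Pareto solutions are characterized by certificates whose height is a countable ordinal. Under $(H_2)$, these are sequences of Mond-Weir systems, each with a feasibility test for the follower (Theorems \ref{thm:nec} and \ref{thm:suf}). Every problem satisfies strong duality at some countable height (Theorem \ref{thm:strong}).
\item[$(ii)$] On a Borel family of problems, every Borel dual with weak duality is dominated by our dual of one fixed countable height (Theorem \ref{thm:univ}). Hence the family has an exact Borel dual, or a Borel necessary and sufficient condition, if and only if one height serves all its members (Corollary \ref{cor:char}).
\item[$(iii)$] For a semialgebraic lower level, height $n_1+1$ suffices and is sharp. For $C^\infty$ convex data with $n_1=2$ and $n_2=1$, the hierarchy is strict at every countable height, and so no Borel dual is exact for all such problems (Theorem \ref{thm:strict}).
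\item[$(iv)$] In a single problem, one height serves all Pareto solutions if $n\le2$. For $n=3$ this can fail, and then no Borel multiplier rule describes the Pareto set. For $n=4$, whether the Pareto optimal leader decisions always form a universally measurable set is independent of ZFC, if ZFC is consistent (Section \ref{sec:pareto}).
\end{itemize}
The certificates are global and in general infinite, and we do not claim an algorithm.

\begin{table}[h!]
\centering
\begin{tabular}{|p{2.1cm}|p{3.7cm}|p{2.2cm}|p{2.9cm}|}
\hline
\textbf{References} & \textbf{Main assumptions} & \textbf{Tool} & \textbf{Results}\\ \hline
En-Naciri et al.\ \cite{ELZ} & Partial calmness or Slater-type conditions & Value function & Duality\\ \hline
Lara et al.\ \cite{LPS} & Abadie-type condition, generalized convexity & $\Psi$, directional convexificators & Necessary, sufficient, duality\\ \hline
This paper & Compactness and $(H_1)$ & Transfinite reduction & Exact conditions, duality, universality\\ \hline
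\end{tabular}
\caption{Some duality results for bilevel programs}
\end{table}

Several ingredients come from elsewhere. Upper approximations of the value function are used in global algorithms \cite{JLLP,MLB}, and our linear cuts are in the spirit of Tuy \cite{Tuy}. The reduction is related to the ordinal ranks of Baire class one functions \cite{KL}. Lemma \ref{lem:bound} adapts the classical boundedness argument for Borel derivatives \cite[Section 34]{Kechris}, and ordinal indices were used to exclude universal objects by Bourgain \cite{Bourgain}.

Section \ref{sec:pre} fixes the notation. Sections \ref{sec:nec} and \ref{sec:suf} contain the optimality conditions, and Section \ref{sec:dual} contains the duality and universality theorems. Pareto sets are studied in Section \ref{sec:pareto}.

\section{Preliminaries}\label{sec:pre}

Inequalities between vectors are componentwise, $e_k$ is the $k$th unit vector and $e=(1,\dots,1)$. We write $cl$, $co$, $\partial$ and $N_C$ for the closure, convex hull, convex subdifferential and normal cone. Points of $X\times\Theta$ are written $u=(x,y)$. Put
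\[
Y(x)=\{y\in\Theta:\phi_s(x,y)\le0\ \forall s\},\qquad X_0=\{x\in X:Y(x)\ne\emptyset\}.
\]
For $v\in\R^n_+$, we use the functions $\varphi_k^v=\mathcal F_k-v_k\mathcal G_k$ of Dinkelbach \cite{Dink} and the compact set
\[
L(v)=\{u\in X\times\Theta:\ \varphi^v_k(u)\le0,\ \mathcal H_j(u)\le0,\ \phi_s(u)\le0\ \ \forall k,j,s\}.
\]
With $\min\emptyset=+\infty$, define
\[
V(x)=\min\{f(x,y):y\in Y(x)\},\qquad W_v(x)=\min\{f(x,y):(x,y)\in L(v)\}.
\]
The set $X_0$ and the sublevel sets of $V$ and $W_v$ are projections of compact sets. Thus $X_0$ is compact, and $V$ and $W_v$ are lsc. Moreover, $V$ is bounded on $X_0$. Under $(H_2)$, both $X_0$ and $V$ are convex.

Let $\M$ be the feasible set of (A). We call $v\in\R^n_+$ \emph{unattainable} if no $u\in\M$ satisfies $\Phi(u)\le v$. Since the minimum defining $W_v$ is attained when it is finite,
\begin{equation}\label{eq:unatt}
v\text{ is unattainable}\iff V(x)<W_v(x)\quad\forall x\in X_0 .
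\end{equation}
We call $v\in\R^n$ a \emph{lower bound} if no $u\in\M$ satisfies $\Phi(u)<v$. A point $\check u\in\M$ is a
\begin{itemize}
\item[$(i)$] weak Pareto solution if $\Phi(\check u)$ is a lower bound;
\item[$(ii)$] Pareto solution if no $u\in\M$ satisfies $\Phi(u)\le\Phi(\check u)$ and $\Phi(u)\ne\Phi(\check u)$.
\end{itemize}
With $m$ ranging over the positive integers and $k$ over $\{1,\dots,n\}$, set
\[
T_w(v)=\{v-e/m\}\cap\R^n_+,\qquad T(v)=\{v-e_k/m\}\cap\R^n_+ .
\]
As $\Phi\ge0$, a vector $v$ is a lower bound if and only if all vectors in $T_w(v)$ are unattainable. Likewise, $\check u\in\M$ is a Pareto solution if and only if all vectors in $T(\Phi(\check u))$ are unattainable. Local solutions are covered by adding the upper level constraint $\|u-\check u\|^2\le\varepsilon^2$.

A Polish space is a separable completely metrizable space. A subset of such a space is analytic if it is the projection of a Borel set in a product with another Polish space. It is coanalytic if its complement is analytic. We recall the following classical results.

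\begin{lemma}\label{lem:dst}{\rm(\cite[Theorems 6.9, 24.14, 18.18 and 31.1]{Kechris})}
\begin{itemize}
\item[$(i)$] A strictly decreasing transfinite sequence of closed subsets of $\R^d$ is countable.
\item[$(ii)$] A real-valued lsc function on a nonempty Polish space has a point of continuity.
\item[$(iii)$] If a Borel subset of a product $Z\times Z'$ of Polish spaces has $\sigma$-compact sections in $Z'$, then its projection on $Z$ is Borel.
\item[$(iv)$] If an analytic relation $\prec$ on a Polish space has no infinite descending chain, then its rank function $\mathrm{rk}(z)=\sup\{\mathrm{rk}(z')+1:z'\prec z\}$ is bounded by a countable ordinal.
\end{itemize}
\end{lemma}

\section{Necessary optimality conditions}\label{sec:nec}

Let $\alpha$ be a countable ordinal. A \emph{filtration of height $\alpha$} is a decreasing family $(Z_\beta)_{\beta\le\alpha}$ of closed sets with $Z_0=X_0$, $Z_\alpha=\emptyset$, and $Z_\lambda=\bigcap_{\beta<\lambda}Z_\beta$ at limit ordinals. Its layers $Z_\beta\setminus Z_{\beta+1}$ partition $X_0$. Empty layers are allowed, so the height can always be increased.

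\begin{definition}
A certificate of height $\alpha$ for $v\in\R^n_+$ is a function $g:X_0\to\R$ whose restriction to each layer of some filtration of height $\alpha$ is continuous, and such that
\begin{itemize}
\item[$(C_1)$] for each $x\in X_0$ there is $z\in Y(x)$ with $f(x,z)\le g(x)$;
\item[$(C_2)$] $\max_{k,j,s}\{\varphi^v_k(u),\mathcal H_j(u),\phi_s(u),f(u)-g(x)\}>0$ for all $u=(x,y)\in X_0\times\Theta$.
\end{itemize}
\end{definition}

These conditions say that $V\le g<W_v$. Without the continuity requirement one could take $g=V$ and merely restate \eqref{eq:unatt}. With it, the existence of a certificate of a given height is a Borel condition on the data (Lemma \ref{lem:bound}). By Theorem \ref{thm:strict}, condition \eqref{eq:unatt} is not.

For convex data we use a first-order form. Given $v\in\R^n_+$ and $c\in\R$, let $(h_i)$ denote the list of the $n+p+q+1$ functions $\varphi^v_k,\mathcal H_j,\phi_s,f-c$.

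\begin{definition}
Assume $(H_2)$. A Mond-Weir sequence for $v\in\R^n_+$, of countable length $\gamma$, is a family $(u_\beta,\delta_\beta,a_\beta,b_\beta,c_\beta)_{\beta<\gamma}$ with $a_\beta\in\R^{n_1}$ and $b_\beta,c_\beta\in\R$ and with the following properties. The sets
\[
C_\beta=\{x\in X_0:\langle a_{\beta'},x\rangle\le b_{\beta'}\ \forall\beta'<\beta\}
\]
satisfy $C_\gamma=\emptyset$. For each $\beta<\gamma$, omitting the index, $u=(x,y)\in C\times\Theta$, $\delta=(\xi,\tau,\rho,\eta)\in\R_+^{n+p+q+1}$, and
\begin{align}
&(a,0)\in\sum_{k}\xi_k\partial\varphi^v_k(u)+\sum_j\tau_j\partial\mathcal H_j(u)+\sum_s\rho_s\partial\phi_s(u)+\eta\,\partial f(u)+N_{C\times\Theta}(u),\label{eq:M1}\\
&\delta_ih_i(u)\ge0\ \ \forall i,\qquad \langle a,x\rangle-\sum_i\delta_ih_i(u)\le b,\label{eq:M2}\\
&\text{each }x'\in C\text{ with }\langle a,x'\rangle>b\text{ admits }z\in Y(x')\text{ with }f(x',z)\le c.\label{eq:M3}
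\end{align}
\end{definition}

Inclusion \eqref{eq:M1} and the sign conditions in \eqref{eq:M2} have the form of the dual constraints in \cite{LPS}, with $f-c$ in place of $\Psi$. Here each system justifies one linear cut, and later systems may use the earlier cuts.

Both objects are produced by one procedure. Fix $v\in\R^n_+$ and a compact set $C\subseteq X_0$. An open set $U\subseteq\R^{n_1}$ is \emph{removable from $C$} if there is a rational $c$ such that
\begin{equation}\label{eq:rem}
V\le c<W_v\quad\text{on }C\cap cl\,U .
\end{equation}
Let $D_v(C)$ be obtained from $C$ by deleting all removable open balls with rational center and radius. Since $W_v$ is lsc,
\begin{equation}\label{eq:D}
D_v(C)=\Big\{x\in C:\ W_v(x)\le\limsup_{C\ni x'\to x}V(x')\Big\},
\end{equation}
where $x'=x$ is allowed in all upper limits. Define $\widehat D_v(C)$ in the same way, using the half-spaces $\{x:\langle a,x\rangle>b\}$ with rational $a\ne0$ and $b$ instead of balls.

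Both operators give compact sets and preserve inclusion, and $\widehat D_v$ preserves convexity. We denote their iterates by $X_\beta(v)$ and $\widehat X_\beta(v)$, starting from $X_0$ and taking intersections at limit ordinals.

\begin{lemma}\label{lem:progress}
Let $v$ be unattainable and let $C\subseteq X_0$ be nonempty and compact. Then $D_v(C)\ne C$. If $(H_2)$ holds and $C$ is convex, then $\widehat D_v(C)\ne C$.
\end{lemma}

\begin{proof}
Let $\bar x$ be a point of continuity of $V|_C$. By \eqref{eq:unatt}, there is a rational $c$ with $V(\bar x)<c<W_v(\bar x)$. Hence $V\le c<W_v$ on $C\cap O$ for an open neighborhood $O$ of $\bar x$, and a small rational ball containing $\bar x$ is removable.

In the convex case, we claim that $\bar x$ can be chosen to be an extreme point of $C$. The extreme points form a nonempty $G_\delta$ set, hence a Polish space. Let $\bar x$ be a point of continuity of the restriction of $V$ to this set, and let $x_m\to\bar x$ in $C$. By the theorems of Minkowski and Carath\'eodory, $x_m=\sum_{i=0}^{n_1}\lambda_{m,i}z_{m,i}$ is a convex combination of extreme points. Every subsequence has a further subsequence along which $\lambda_{m,i}\to\lambda_i$ and $z_{m,i}\to z_i\in C$. Since $\bar x$ is extreme, $z_i=\bar x$ whenever $\lambda_i>0$. As $V$ is convex and bounded, along this subsequence
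\[
V(x_m)\le\sum_i\lambda_{m,i}V(z_{m,i})\longrightarrow V(\bar x).
\]
Since $V$ is also lsc, $V|_C$ is continuous at $\bar x$, which proves the claim.

Choose $c$ and $O$ as before. The extreme point $\bar x$ does not lie in the compact, possibly empty, set $co\,(C\setminus O)$. Strict separation gives rational $a\ne0$ and $b$ with $\langle a,\bar x\rangle>b>\langle a,x\rangle$ for all $x\in C\setminus O$. The corresponding half-space is removable and contains $\bar x$.
\end{proof}

\begin{lemma}\label{lem:cert}
Let $v\in\R^n_+$ and let $\alpha$ be a countable ordinal.
\begin{itemize}
\item[$(i)$] The vector $v$ has a certificate of height $\alpha$ if and only if $X_\alpha(v)=\emptyset$.
\item[$(ii)$] If $(H_2)$ holds and $\widehat X_\alpha(v)=\emptyset$, then $v$ has a Mond-Weir sequence of length at most $\omega\cdot\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ Let $g$ be a certificate with filtration $(Z_\beta)$. We show by induction that $X_\beta(v)\subseteq Z_\beta$. Only the successor step needs an argument. Let $x\in X_\beta(v)\setminus Z_{\beta+1}$. The layer of $x$ is open in $Z_\beta$, so
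\[
\limsup_{X_\beta(v)\ni x'\to x}V(x')\le g(x)<W_v(x),
\]
and $x\notin X_{\beta+1}(v)$ by \eqref{eq:D}. Hence $X_\alpha(v)\subseteq Z_\alpha=\emptyset$.

Conversely, if $X_\alpha(v)=\emptyset$, then $(X_\beta(v))_{\beta\le\alpha}$ is a filtration. Each layer is covered by relatively open sets on which $V\le c<W_v$ for some constant $c$. A locally finite partition of unity on the layer combines these constants into a continuous $g$ with $V\le g<W_v$.

$(ii)$ For each $\beta<\alpha$, list the countably many rational half-spaces removable from $\widehat X_\beta(v)$. Concatenate these lists and delete the half-spaces one at a time, stopping when nothing remains. This takes at most $\omega\cdot\alpha$ steps. At each step the remaining set $C$ is nonempty, compact and convex. The current half-space $\{\langle a,\cdot\rangle>b\}$ is removable from a superset of $C$, hence from $C$. Take $c$ as in \eqref{eq:rem}. Then \eqref{eq:M3} holds.

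Let $h_i^+=\max\{h_i,0\}$. By \eqref{eq:rem}, the continuous function $\sum_i(h_i^+)^2$ is positive on the compact set $\{(x,y)\in C\times\Theta:\langle a,x\rangle\ge b\}$. So for large $t>0$, the concave function
\[
\langle a,x\rangle-\frac t2\sum_ih_i^+(x,y)^2
\]
is at most $b$ on all of $C\times\Theta$. Let $u=(x,y)$ maximize it there, and put $\delta_i=t\,h_i^+(u)$. The optimality condition at $u$ is \eqref{eq:M1}. Moreover, $\delta_ih_i(u)=t\,h_i^+(u)^2\ge0$, and
\[
\langle a,x\rangle-\sum_i\delta_ih_i(u)\le\langle a,x\rangle-\frac t2\sum_ih_i^+(u)^2\le b,
\]
which is \eqref{eq:M2}.
\end{proof}

We can now state the necessary conditions.

\begin{theorem}\label{thm:nec}
Assume $(H_1)$. If $\check u$ is a weak Pareto solution of {\rm(A)}, then every $v\in T_w(\Phi(\check u))$ has a certificate of countable height and, under $(H_2)$, a Mond-Weir sequence. If $\check u$ is a Pareto solution, the same holds for every $v\in T(\Phi(\check u))$.
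\end{theorem}

\begin{proof}
Each such $v$ is unattainable. By Lemma \ref{lem:progress}, the sets $X_\beta(v)$ decrease strictly as long as they are nonempty, and under $(H_2)$ so do the sets $\widehat X_\beta(v)$. By Lemma \ref{lem:dst}$(i)$, they become empty at a countable ordinal. Lemma \ref{lem:cert} gives the result.
\end{proof}

\section{Sufficient optimality conditions}\label{sec:suf}

The converse needs no further assumption.

\begin{theorem}\label{thm:suf}
Assume $(H_1)$. A vector that has a certificate is unattainable. Under $(H_2)$, a Mond-Weir sequence of length $\gamma$ yields a certificate of height $\gamma$. Consequently, for $\check u\in\M$, each condition in Theorem \ref{thm:nec} is also sufficient.
\end{theorem}

\begin{proof}
The first statement follows from $V\le g<W_v$ and \eqref{eq:unatt}. Consider one term of a Mond-Weir sequence, and let $u'=(x',y')\in C\times\Theta$. By \eqref{eq:M1} and convexity,
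\[
\langle a,x'-x\rangle\le\sum_i\delta_i\big(h_i(u')-h_i(u)\big).
\]
With \eqref{eq:M2}, this gives $\langle a,x'\rangle-b\le\sum_i\delta_ih_i(u')$. If $x'\in C_\beta\setminus C_{\beta+1}$, the left side is positive, so some $h_i(u')$ is positive. Hence the function equal to $c_\beta$ on $C_\beta\setminus C_{\beta+1}$ satisfies $(C_2)$. It satisfies $(C_1)$ by \eqref{eq:M3}. The last statement follows from the description of solutions in Section \ref{sec:pre}.
\end{proof}

\begin{remark}\label{rem:finite}
Several familiar situations correspond to finite heights.
\begin{itemize}
\item[$(i)$] In \cite{GD,LPS}, the inequality $\Psi(x,y)>0$ means that some $z\in\Theta$ satisfies $f(x,z)<f(x,y)$ and $\phi_s(x,z)<0$ for all $s$. If $f$ and the $\phi_s$ are continuous, then $z$ stays feasible near $x$, and $\limsup_{X_0\ni x'\to x}V(x')<f(x,y)$. So if $\Psi>0$ on $L(v)$, then $X_1(v)=\emptyset$. For such data, every bound given by the $\Psi$-reformulation has height $1$.
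\item[$(ii)$] Suppose that $v$ stays unattainable when $\varepsilon$-optimal responses are allowed, so that $W_v\ge V+\varepsilon$. By \eqref{eq:D}, each application of $D_v$ lowers the supremum of $V$ by at least $\varepsilon$. Hence $v$ has a certificate of finite height.
\item[$(iii)$] If $V$ is continuous on $X_0$, then $g=V$ is a certificate of height $1$ for every unattainable vector. If $X,\Theta,f,\phi_s$ are semialgebraic, it is a certificate of height $n_1+1$. Indeed, a semialgebraic function on a nonempty closed semialgebraic set is continuous off a closed semialgebraic subset of smaller dimension \cite[Chapters 3 and 4]{vdD}, and we can repeat this starting from $X_0$.
\end{itemize}
\end{remark}

The next example shows that $n_1+1$ cannot be lowered.

\begin{example}
Let $d=n_1$, $X=[0,1]^d$ and $\Theta=[0,d+1]\times[0,1]$. Take $f=y_1$, the single objective $\Phi=y_2$, and
\[
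\phi_s=x_s(s-y_1),\qquad \mathcal H_s=(1-y_2)x_s(s+1-y_1),\qquad s=1,\dots,d,
\]
together with $\mathcal H_{d+1}=(1-y_2)(1-y_1)$. Then $V(0)=0$ and $V(x)=\max\{s:x_s>0\}$ otherwise. For $y_2<1$, the upper level constraints say that $y_1\ge V(x)+1$. So the optimal value is $1$, and $W_v=V+1$ for $0\le v<1$.

For $0\le i\le d$, the function $V$ equals $d-i$ on a dense subset of the face $\{V\le d-i\}$. Induction with \eqref{eq:D} gives $X_i(v)=\{V\le d-i\}$. Thus $X_d(v)=\{0\}$ and $X_{d+1}(v)=\emptyset$, and the least height of a certificate is $d+1$.
\end{example}

\section{Dual problems and their universality}\label{sec:dual}

For a countable ordinal $\alpha$, consider
\[
(\mathrm{DA}_\alpha):\quad
\begin{cases}
\R^n_+-\max\ v\\
\text{s.t. each vector in }T_w(v)\text{ has a certificate of height }\alpha.
\end{cases}
\]
Under $(H_2)$, we also consider the Mond-Weir type dual
\[
(\mathrm{MD}_\alpha):\quad
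\begin{cases}
\R^n_+-\max\ v\\
\text{s.t. each vector in }T_w(v)\text{ has a Mond-Weir sequence of length}\le\alpha.
\end{cases}
\]
In both problems, the certificates may vary with the vector in $T_w(v)$.

\begin{theorem}\label{thm:weak}{\rm\textbf{(Weak Duality):}}
Assume $(H_1)$. If $u\in\M$ and $v$ is feasible for $(\mathrm{DA}_\alpha)$, then $\Phi(u)\nless v$. Under $(H_2)$, every feasible vector of $(\mathrm{MD}_\alpha)$ is feasible for $(\mathrm{DA}_\alpha)$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:suf}, all vectors in $T_w(v)$ are unattainable, so $v$ is a lower bound. The second statement also follows from that theorem.
\end{proof}

To compare these duals with arbitrary ones, we use the following notions.

\begin{definition}
A Borel family is a family $(\mathrm A^P)_{P\in\mathcal P}$ of problems satisfying $(H_1)$, with common $X,\Theta,n,p,q$, such that $\mathcal P$ is a Polish space and each data function is Borel in $(P,x,y)$.

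A Borel dual for the family consists of a Polish space $\Omega$ and a Borel set $\mathcal D\subseteq\mathcal P\times\Omega\times\R^n$. A vector $v$ is feasible for the dual of $(\mathrm A^P)$ if $(P,\mu,v)\in\mathcal D$ for some multiplier $\mu\in\Omega$. Weak duality means that, for every $P$, all feasible vectors are lower bounds. Strong duality means that, for every $P$, the value of each weak Pareto solution is feasible. The dual is exact if both hold.
\end{definition}

For example, the problems with continuous data form a Borel family under the uniform norm. Multipliers may be vectors, sequences, continuous functions, compact sets or finite measures on $X\times\Theta$. The dual constraints may involve limits, countable quantifiers and minima of lsc functions over compact sets. A superscript $P$ will refer to $(\mathrm A^P)$.

\begin{lemma}\label{lem:bound}
Let $(\mathrm A^P)_{P\in\mathcal P}$ be a Borel family.
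\begin{itemize}
\item[$(i)$] The set $\{(P,u):u\in\M^P\}$ is Borel, and so is $\{(P,v):X^P_\alpha(v)=\emptyset\}$ for every countable $\alpha$.
\item[$(ii)$] Let $\mathcal A\subseteq\mathcal P\times\R^n_+$ be analytic, with $v$ unattainable in $(\mathrm A^P)$ for all $(P,v)\in\mathcal A$. Then there is a countable $\alpha$ such that $X^P_\alpha(v)=\emptyset$ for all $(P,v)\in\mathcal A$. If all members satisfy $(H_2)$, the same holds for $\widehat X^P_\alpha(v)$.
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ The conditions $x\in X_0^P$, $V^P(x)\le c$ and $W^P_v(x)\le c$ describe projections of Borel sets with compact sections in $y$. They are Borel by Lemma \ref{lem:dst}$(iii)$. Hence $V$ and $W$ are jointly Borel, and so is the condition $u\in\M^P$.

Suppose now that a compact set $C\subseteq X$ depends on a parameter that includes $(P,v)$, and that the condition $x\in C$ is jointly Borel. For fixed open $U$ and rational $c$, the sets
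\[
C,\qquad C\setminus X^P_0,\qquad C\cap U,\qquad\{x\in C\cap cl\,U:\ V^P(x)>c\text{ or }W^P_v(x)\le c\}
\]
are $\sigma$-compact. By Lemma \ref{lem:dst}$(iii)$, their emptiness is a Borel condition on the parameter. In particular, so is the removability of $U$ from $C$. There are only countably many rational balls, so induction on countable $\beta$ shows that $x\in X^P_\beta(v)$ is Borel in $(P,v,x)$. Therefore $X^P_\alpha(v)=\emptyset$ is a Borel condition.

$(ii)$ Let $\mathcal K$ be the space of nonempty compact subsets of $X$, which is compact in the Hausdorff metric. On $\mathcal P\times\R^n_+\times\mathcal K$, we relate only triples with the same $(P,v)$, by
\[
(P,v,C')\prec(P,v,C)\iff(P,v)\in\mathcal A,\quad C'\subseteq X_0^P,\quad C\subseteq D^P_v(C').
\]
The last inclusion says that $C\subseteq C'$ and that $C$ misses every rational ball removable from $C'$. By the previous paragraph, $\prec$ is analytic.

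An infinite descending chain would give nonempty sets with $C_i\subseteq D^P_v(C_{i+1})\subseteq C_{i+1}\subseteq X^P_0$. Put $C=cl\bigcup_iC_i$. Since $D^P_v$ preserves inclusion, $C_i\subseteq D^P_v(C)$ for all $i$. As $D^P_v(C)$ is closed, we get $D^P_v(C)=C$, contrary to Lemma \ref{lem:progress}. By Lemma \ref{lem:dst}$(iv)$, all ranks are therefore smaller than some countable $\alpha$.

Let $(P,v)\in\mathcal A$ and $X^P_\beta(v)\ne\emptyset$. For every $\beta'<\beta$ we have $X^P_\beta(v)\subseteq D^P_v(X^P_{\beta'}(v))$, that is,
\[
(P,v,X^P_{\beta'}(v))\prec(P,v,X^P_\beta(v)).
\]
By induction, the triple on the right has rank at least $\beta$. Thus $\beta<\alpha$, and so $X^P_\alpha(v)=\emptyset$.

Under $(H_2)$, repeat the argument with $\widehat D^P_v$ and the closed subspace of convex sets in $\mathcal K$. The set $cl\bigcup_iC_i$ is then convex, because the $C_i$ increase, so Lemma \ref{lem:progress} applies again.
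\end{proof}

\begin{theorem}\label{thm:strong}{\rm\textbf{(Strong Duality):}}
Assume $(H_1)$. There is a countable $\alpha$, depending on the problem, such that the feasible vectors of $(\mathrm{DA}_\alpha)$ are exactly the lower bounds of {\rm(A)}. In particular, for every weak Pareto solution $\check u$ of {\rm(A)}, the vector $\Phi(\check u)$ is a weak Pareto solution of $(\mathrm{DA}_\alpha)$. Under $(H_2)$, the same holds for $(\mathrm{MD}_\alpha)$.
\end{theorem}

\begin{proof}
The set of lower bounds is closed, since its complement is $\Phi(\M)+\mathrm{int}\,\R^n_+$. Hence the union of $T_w(v)$ over all lower bounds $v$ is an $F_\sigma$ set of unattainable vectors. Apply Lemma \ref{lem:bound}$(ii)$ to the family with one member, and then Lemma \ref{lem:cert}. This gives a countable $\alpha$ for which all lower bounds are dual feasible. By Theorem \ref{thm:weak}, no other vector is feasible. In particular, no feasible $v$ satisfies $v>\Phi(\check u)$.
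\end{proof}

The main result of the paper says that no Borel dual goes beyond this hierarchy.

\begin{theorem}\label{thm:univ}{\rm\textbf{(Universality):}}
Let $(\mathrm A^P)_{P\in\mathcal P}$ be a Borel family.
\begin{itemize}
\item[$(i)$] For every countable $\alpha$, $(\mathrm{DA}_\alpha)$ is a Borel dual with weak duality.
\item[$(ii)$] For every Borel dual with weak duality there is one countable $\alpha$ such that, for all $P$, each of its feasible vectors is feasible for $(\mathrm{DA}_\alpha)$. If all members satisfy $(H_2)$, the same holds with $(\mathrm{MD}_\alpha)$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:cert}$(i)$, $v$ is feasible for $(\mathrm{DA}_\alpha)$ if and only if, for every $m$, either $v-e/m\notin\R^n_+$ or $X^P_\alpha(v-e/m)=\emptyset$. This is Borel in $(P,v)$ by Lemma \ref{lem:bound}$(i)$. Together with Theorem \ref{thm:weak}, this proves $(i)$, with a one-point space $\Omega$.

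For $(ii)$, the set
\[
\mathcal A=\{(P,v'):\ \exists\,\mu,v\text{ with }(P,\mu,v)\in\mathcal D\text{ and }v'\in T_w(v)\}
\]
is analytic. By weak duality, $v'$ is unattainable in $(\mathrm A^P)$ for all $(P,v')\in\mathcal A$. Lemmas \ref{lem:bound}$(ii)$ and \ref{lem:cert} give certificates of one countable height for all these pairs. Under $(H_2)$, they give Mond-Weir sequences with one countable bound on their lengths.
\end{proof}

\begin{corollary}\label{cor:char}
For a Borel family, the following are equivalent.
\begin{itemize}
\item[$(a)$] There are a Polish space $\Omega$ and a Borel set $\mathcal R\subseteq\mathcal P\times(X\times\Theta)\times\Omega$ such that $u\in\M^P$ is a weak Pareto solution if and only if $(P,u,\mu)\in\mathcal R$ for some $\mu$.
\item[$(b)$] The family has an exact Borel dual.
\item[$(c)$] For some countable $\alpha$, the dual $(\mathrm{DA}_\alpha)$ is exact for the family.
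\end{itemize}
\end{corollary}

\begin{proof}
Given $(a)$, use $(u,\mu)$ as the multiplier and impose $u\in\M^P$, $(P,u,\mu)\in\mathcal R$ and $v=\Phi^P(u)$. This dual is exact, and it is Borel by Lemma \ref{lem:bound}$(i)$. Theorem \ref{thm:univ}$(ii)$ shows that $(b)$ implies $(c)$. Given $(c)$, the feasibility of $\Phi^P(u)$ for $(\mathrm{DA}_\alpha)$ is a condition as in $(a)$, by Theorem \ref{thm:univ}$(i)$.
\end{proof}

It remains to show that the whole hierarchy is needed. We first note that every nonempty compact convex set $K$ is the zero set of a nonnegative convex $C^\infty$ function, namely
\[
\kappa_K(z)=\sum_{i\ge1}2^{-i}\,\theta\Big(\langle\zeta_i,z\rangle-\max_{z'\in K}\langle\zeta_i,z'\rangle\Big).
\]
Here $(\zeta_i)$ is dense in the unit sphere, $\theta(t)=0$ for $t\le0$, and $\theta(t)=\int_0^t\exp(-1/s)\,ds$ for $t>0$. The series converges locally uniformly with all its derivatives.

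In the next lemma, $x=(t,r)\in X=[0,1]^d\times[0,d]$, $\Theta=[0,1]$, $f(x,y)=y$ and $\sigma(t)=(t,\|t\|^2)$.

\begin{lemma}\label{lem:follower}
For every lsc function $\ell:[0,1]^d\to[0,1]$ there is a single convex $C^\infty$ lower level constraint $\phi$ such that:
\begin{itemize}
\item[$(i)$] $X_0=\{(t,r)\in X:\|t\|^2\le r\}$, and $1\in Y(x)$ for all $x\in X_0$;
\item[$(ii)$] $V(\sigma(t))=\ell(t)$ for all $t\in[0,1]^d$;
\item[$(iii)$] $\limsup_{X_0\ni x'\to x}V(x')<1$ at every other point $x\in X_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Z=\{(t,r)\in X:\|t\|^2\le r\}$, and let $K$ be the convex hull of the compact set
\[
(Z\times\{1\})\cup\{(\sigma(t),y):t\in[0,1]^d,\ \ell(t)\le y\le1\}.
\]
Each $\sigma(t)$ is an extreme point of $Z$, so the section of $K$ over it is $[\ell(t),1]$. Put $\phi(x,y)=\|t\|^2-r+\kappa_K(x,y)$. If $r<\|t\|^2$, then $Y(x)=\emptyset$. If $r=\|t\|^2$, then $Y(x)=[\ell(t),1]$. If $r>\|t\|^2$, then $\phi(x,1)<0$, so one fixed $y<1$ is feasible for all $x'$ near $x$.
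\end{proof}

\begin{theorem}\label{thm:strict}
There is a Borel family of problems with $n=1$, $n_1=2$, $n_2=1$ and $C^\infty$ data satisfying $(H_2)$, all with the same lower level, that has the following property. For each countable $\alpha\ge1$, some member has attained optimal value $1$, its dual $(\mathrm{DA}_{\alpha+1})$ has value $1$, and its dual $(\mathrm{DA}_\alpha)$ has value at most $1/2$.

Consequently, every Borel dual with weak duality has a gap of at least $1/2$ on some member, and no condition as in Corollary \ref{cor:char}$(a)$ exists for this family.
\end{theorem}

\begin{proof}
Enumerate the rationals in $[0,1/2]$ without repetition. Let $\ell$ equal $1-1/i$ at the $i$th of them and $1$ elsewhere in $[0,1]$. Its sublevel sets below $1$ are finite, so $\ell$ is lsc. Take the lower level of Lemma \ref{lem:follower} with $d=1$, and let
\[
\mathcal F_1=t,\qquad\mathcal G_1=1,\qquad\mathcal H_1=1-y,\qquad\mathcal H_2=P(x),
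\]
where $P$ ranges over the Polish space of convex functions in $C^\infty(\R^2)$.

Write $\alpha=1+\gamma$. Choose a compact set $Q\subseteq\mathbb Q\cap[0,1/2]$ whose iterated derived sets satisfy $Q^{(\gamma)}\ne\emptyset=Q^{(\gamma+1)}$. A homeomorphic copy of the ordinal $\omega^\gamma+1$ will do; it exists because every countable metrizable space embeds in the rationals of an interval. Put $R=co\,\sigma(Q\cup\{1\})$ and $P=\kappa_R$. By extremality, $\sigma(t)\in R$ only if $t\in Q\cup\{1\}$.

A feasible point has $x\in R$ and $y=1=V(x)$. By Lemma \ref{lem:follower}, the only such point is $(\sigma(1),1)$. So the optimal value is $1$.

Let $1/2\le v<1$. Then $W_v=1$ on $\{x\in R:t\le v\}$, and $W_v=+\infty$ elsewhere. Since $\ell=1$ on a dense set, \eqref{eq:D} and Lemma \ref{lem:follower} give $X_1(v)=\sigma(Q)$. For a closed set $Q'\subseteq Q$, the upper limit of $\ell|_{Q'}$ equals $1$ exactly at the accumulation points of $Q'$. By induction,
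\[
X_{1+\beta}(v)=\sigma(Q^{(\beta)})\quad\text{for all }\beta .
\]
Thus $X_\alpha(v)\ne\emptyset=X_{\alpha+1}(v)$. By Lemma \ref{lem:cert}$(i)$, each $v\in[1/2,1)$ has a certificate of height $\alpha+1$ and none of height $\alpha$. A certificate for $1/2$ is also one for every smaller $v\ge0$. With Theorem \ref{thm:weak}, this gives the stated dual values. The last statement follows from Theorem \ref{thm:univ} and Corollary \ref{cor:char}.
\end{proof}

\begin{remark}
In these examples, the lower level has a point with $\phi<0$ for every $x\in X_0$ except those on the parabola $r=t^2$. Over the parabola we have $\Psi\le0$, so the $\Psi$-reformulation has value at most $1/2$. Its equivalence with {\rm(A)} therefore needs a regularity assumption, even for smooth convex data.
\end{remark}

\section{The role of the number of objectives}\label{sec:pareto}

By Theorem \ref{thm:strong}, one height serves all weak Pareto solutions of a given problem. For the set $\Pi$ of Pareto solutions, the answer depends on $n$.

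\begin{theorem}\label{thm:two}
For a problem satisfying $(H_1)$, the following are equivalent.
\begin{itemize}
\item[$(a)$] The set $\Pi$ is Borel.
\item[$(b)$] There are a Polish space $\Omega$ and a Borel set $\mathcal R\subseteq(X\times\Theta)\times\Omega$ such that $u\in\Pi$ if and only if $(u,\mu)\in\mathcal R$ for some $\mu$.
\item[$(c)$] There is a countable $\alpha$ such that, for all $u\in\Pi$, every vector in $T(\Phi(u))$ has a certificate of height $\alpha$.
\end{itemize}
These statements hold whenever $n\le2$.
\end{theorem}

\begin{proof}
Clearly $(a)$ implies $(b)$. Under $(b)$, the union of $T(\Phi(u))$ over $u\in\Pi$ is an analytic set of unattainable vectors, so Lemmas \ref{lem:bound}$(ii)$ and \ref{lem:cert}$(i)$ give $(c)$. Under $(c)$, Theorem \ref{thm:suf} shows that
\[
\Pi=\{u\in\M:X_\alpha(v)=\emptyset\ \ \forall v\in T(\Phi(u))\},
\]
which is Borel by Lemma \ref{lem:bound}$(i)$.

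For $n=1$, the set $\Pi$ is a level set of $\Phi$ in the Borel set $\M$. For $n=2$, put
\[
\pi_1(s)=\inf\{\Phi_1(u):u\in\M,\ \Phi_2(u)\le s\},
\]
and define $\pi_2$ by exchanging the indices. These extended-valued functions are monotone, hence Borel. A point $u\in\M$ lies in $\Pi$ if and only if $\Phi_1(u)\le\pi_1(\Phi_2(u))$ and $\Phi_2(u)\le\pi_2(\Phi_1(u))$. So $(a)$ holds.
\end{proof}

Let $\Pi_X$ be the projection of $\Pi$ on $X$, that is, the set of Pareto optimal leader decisions. A set is universally measurable if it is measurable for the completion of every finite Borel measure.

\begin{theorem}
Consider problems with $C^\infty$ data satisfying $(H_1)$ and $(H_2)$.
\begin{itemize}
\item[$(i)$] There is such a problem with three affine objectives for which $(a)$, $(b)$ and $(c)$ of Theorem \ref{thm:two} fail.
\item[$(ii)$] If ZFC is consistent, it neither proves nor refutes that $\Pi_X$ is universally measurable for every such problem with four affine objectives.
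\end{itemize}
\end{theorem}

\begin{proof}
Let $G=\bigcap_{i\ge1}U_i$, with each $U_i$ open in $[0,1]^d$. The function $\ell=\sum_i2^{-i}\mathbf 1_{U_i}$ is lsc and equals $1$ exactly on $G$. With the lower level of Lemma \ref{lem:follower} and $\mathcal H_1=1-y$, we obtain
\begin{equation}\label{eq:G}
\M=\sigma(G)\times\{1\}.
\end{equation}
We also use that non-Borel analytic sets exist, and that every analytic set is the projection of a $G_\delta$ set along a compact interval \cite[Section 14]{Kechris}.

$(i)$ Let $B\subseteq[0,1]$ be analytic and not Borel, and let $G'\subseteq[0,1]\times[0,1/2]$ be a $G_\delta$ set that projects onto $B$. Apply \eqref{eq:G} to $G=G'\cup([0,1]\times\{1\})$, and take $\Phi=(t_1,1-t_1,t_2)$. Two objective vectors are comparable only if they have the same $t_1$. Hence $(\sigma(s,1),1)\in\Pi$ if and only if $s\notin B$, and $\Pi$ is not Borel.

$(ii)$ Projections of coanalytic sets are called $\Sigma^1_2$ sets. Any $\Sigma^1_2$ set $B\subseteq[0,1]$ can be written as
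\[
B=\{s\in[0,1]:\ \exists s'\in[0,1]\text{ with }(s,s')\notin B'\}
\]
with $B'\subseteq[0,1]^2$ analytic. Let $G'\subseteq[0,1]^3$ be a $G_\delta$ set that projects onto $B'$, and apply \eqref{eq:G} to
\[
G=(G'\times\{0\})\cup\{(s,0,0,1):s\in[0,1]\}.
\]
Give the follower a second variable $y'\in[0,1]$ that does not enter $f$ or $\phi$. Add the upper level constraints $\pm(y'-t_2)\le t_4$, and take
\[
\Phi=(t_1,\ y',\ 2-t_1-y',\ t_4).
\]
Comparable objective vectors have the same $(t_1,y')$. Over $x=\sigma(s,0,0,1)$, every $y'\in[0,1]$ is feasible. Such a point is dominated exactly when some feasible point with $t_4=0$ has the same $(t_1,y')$. Since $t_4=0$ forces $y'=t_2$, this happens exactly when $(s,y')\in B'$. Therefore
\begin{equation}\label{eq:B}
B=\{s\in[0,1]:\sigma(s,0,0,1)\in\Pi_X\}.
\end{equation}

Under G\"odel's axiom of constructibility, some $\Sigma^1_2$ set $B\subseteq[0,1]$ is not Lebesgue measurable \cite[Chapter 25]{Jech}. By \eqref{eq:B}, the set $\Pi_X$ is then not measurable for the image of Lebesgue measure under $s\mapsto\sigma(s,0,0,1)$.

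On the other hand, $\M\setminus\Pi$ is always the projection of a Borel set of pairs of feasible points. So $\Pi$ is coanalytic and $\Pi_X$ is $\Sigma^1_2$. Under Martin's axiom and the negation of the continuum hypothesis, all $\Sigma^1_2$ sets are Lebesgue measurable, by a theorem of Martin and Solovay \cite[Chapter 26]{Jech}. They are then universally measurable, by the isomorphism theorem for measures \cite[Theorem 17.41]{Kechris}. Each of these two extensions of ZFC is consistent if ZFC is, and the proof is complete.
\end{proof}

\section{Conclusions}

Under compactness and $(H_1)$, multiobjective fractional bilevel problems have necessary and sufficient optimality conditions and strong duality without constraint qualifications. For jointly convex data, both are obtained by iterating Mond-Weir systems along a countable ordinal. On a Borel family, every Borel dual with weak duality is dominated by one level of this hierarchy. Hence any assumption that gives such a family an exact Borel dual also bounds the height that the family needs.

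Determining the least such height for particular families is a natural next step. Pessimistic problems and unbounded domains have not been treated here.

\end{document}
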